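\documentclass{jpsj2}
\title{A Short Proof of the Griffiths Inequalities for Ising Spin Glasses
on the Nishimori Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\inst{}

\abst{
Kitatani showed that the pressure and the correlation functions of an Ising
spin glass increase along the Nishimori line, for a class of bond
distributions containing the Gaussian and $\pm J$ cases. We give one short
argument which proves both inequalities for the whole class. A single gauge
average expresses the two quantities through $Z\log Z$ and $Z_C^2/Z$, where
$Z_C=Z\langle S_C\rangle$. As functions of one coupling, both expressions
satisfy $\Phi''\ge\Phi$. This differential inequality turns the derivative
along the Nishimori line into the covariance of two increasing functions.
No series expansion and no identity among products of correlation functions
is needed.
}

\kword{Griffiths inequality, spin glass, Nishimori line, gauge transformation,
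differential inequality}

\begin{document}
\maketitle

\section{Introduction}

In an Ising ferromagnet, strengthening an interaction can lower neither the
pressure nor any correlation function. These two inequalities of
Griffiths\cite{Gr} are basic tools for constructing the thermodynamic limit
and for comparing different lattices.

When the interactions have random signs, counterparts of the first inequality
are available under fairly general assumptions.\cite{GT,CG,CL} Counterparts of
the second have been obtained on the Nishimori line, where gauge symmetry can
be exploited.\cite{N1,N2} Kitatani showed there that adding random bonds
cannot reduce an averaged correlation.\cite{K94} Morita, Nishimori and
Contucci established both inequalities in differential form for Gaussian
bonds, by integration by parts and several gauge identities.\cite{MNC}

Kitatani then extended both inequalities to a class of distributions which
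also contains the $\pm J$ model.\cite{K08} His proof factors out the bond that
is being varied and treats the two quantities separately. The pressure is
expanded in a power series, which is resummed after its terms have been paired
by the gauge transformation. The correlation function is brought to a square
by a set of identities among products of correlations. A covariance inequality
for functions of the absolute value of the bond completes each case.

Here we prove the same theorem, under the same hypotheses, from one
observation. If $x$ is one of the couplings in the Boltzmann factor, then the
partition function, with or without spins inserted, is a linear combination of
$e^{x}$ and $e^{-x}$, and so equals its own second derivative. We show in
\S\ref{sec:ineq} that a gauge-averaged quantity increases along the Nishimori
line whenever it is \emph{at most} its own second derivative. Each of the two
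inequalities then follows by differentiating one expression twice
(\S\ref{sec:first} and \S\ref{sec:second}). Related ideas from statistics and
coding theory are discussed in \S\ref{sec:summary}.

\section{The Model and the Conditions on the Bonds}

Let $V$ be a set of $N$ sites carrying spins $S_i=\pm1$, and write
$S_A=\prod_{i\in A}S_i$. An arbitrary family of subsets $A\subset V$ is given,
each with a local inverse temperature $\beta_A\ge0$ and a random interaction
$J_A$. The $J_A$ are independent. For any $C\subset V$ we put
\begin{equation}
Z_C=\sum_{\{S_i\}}S_C\exp\Bigl(\sum_A\beta_AJ_AS_A\Bigr),\qquad
Z=Z_\emptyset,\qquad \langle S_C\rangle=\frac{Z_C}{Z}.
\end{equation}
Square brackets denote the average over the interactions, and the pressure is
$[\log Z]$.

The distribution $P_A(J)\,dJ$ of $J_A$ has a finite mean and depends on a
parameter $\beta_{p,A}$, which ranges over an interval in $[0,\infty)$. Here
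$dJ$ may be Lebesgue measure, counting measure, or any other fixed measure
invariant under $J\to-J$. We assume the two conditions of Ref.~\citen{K08}:
\begin{equation}
P_A(-J)=e^{-2\beta_{p,A}J}P_A(J),\qquad
\frac{\partial P_A(J)}{\partial\beta_{p,A}}=(J-[J_A])P_A(J).
\label{cond}
\end{equation}
They hold for the Gaussian distribution of fixed variance $\sigma_A^2$ and mean
$\beta_{p,A}\sigma_A^2$. They also hold for the distribution on $\pm J_0$ whose
two probabilities are in the ratio $e^{2\beta_{p,A}J_0}$.

The Nishimori line is defined by $\beta_{p,A}=\beta_A$ for every $A$, and we
stay on it throughout. In terms of the weight
\begin{equation}
w_A(J)=e^{-\beta_AJ}P_A(J),
\end{equation}
the conditions (\ref{cond}) read
\begin{equation}
w_A(-J)=w_A(J),\qquad
\frac{\partial w_A(J)}{\partial\beta_A}=-[J_A]\,w_A(J).
\label{w}
\end{equation}

\section{The inequalities and their common reduction}
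\label{sec:ineq}

Fix an interacting subset $B$, and vary $\beta_B=\beta_{p,B}$ while the other
parameters are held fixed. The theorem to be proved is that
\begin{equation}
\frac{d}{d\beta_B}[\log Z]\ge0
\label{G1}
\end{equation}
and, for every $C\subset V$,
\begin{equation}
\frac{d}{d\beta_B}[\langle S_C\rangle]\ge0 .
\label{G2}
\end{equation}
Thus both quantities are nondecreasing over the whole range of $\beta_B$.

We first reduce the two statements to the same differential inequality. The
routine bounds which permit differentiation under the integral sign are given
in the Appendix.

\subsection{The gauge average}

We begin with Nishimori's gauge argument.\cite{N1,N2} Let $\tau_i=\pm1$, and
suppose that a function $Q$ of the interactions is multiplied by $\tau_C$ under
the substitution $J_A\to\tau_AJ_A$. The change of spins $S_i\to\tau_iS_i$ shows
that this is so for $Q=\langle S_C\rangle$, and also for $Q=\log Z$ with
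$C=\emptyset$. Since each $w_A$ is even, the substitution gives
\[
[Q]=\int Q\,e^{\sum_A\beta_AJ_A}\prod_Aw_A\,dJ_A
=\int Q\,\tau_C\,e^{\sum_A\beta_AJ_A\tau_A}\prod_Aw_A\,dJ_A .
\]
Averaging over the $2^N$ choices of $\{\tau_i\}$, we obtain
\begin{equation}
[Q]=2^{-N}\int\Phi\prod_Aw_A\,dJ_A,\qquad \Phi=Z_C\,Q.
\label{gauge}
\end{equation}
Hence $\Phi=Z\log Z$ for the pressure, and $\Phi=Z_C^2/Z$ for the correlation
function.

\subsection{The dependence on one bond}

The function $\Phi$ depends on $\beta_B$ and $J_B$ only through
$x=\beta_BJ_B$. A prime will denote $\partial/\partial x$. Each
differentiation of $Z_C$ inserts a factor $S_B$, and $S_B^2=1$, so that
\begin{equation}
Z''=Z,\qquad Z_C''=Z_C .
\label{ZZ}
\end{equation}
Carrying out all the integrations in eq.~(\ref{gauge}) except the one over
$J_B$, we have
\begin{equation}
[Q]=\int F(\beta_BJ)\,w_B(J)\,dJ,\qquad
F(x)=2^{-N}\int\Phi\prod_{A\ne B}w_A\,dJ_A ,
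\label{F}
\end{equation}
where the function $F$ does not depend on $\beta_B$.

\subsection{The criterion for monotonicity}

We claim that
\begin{equation}
\Phi''\ge\Phi\ \mbox{ everywhere}\quad\Longrightarrow\quad
\frac{d[Q]}{d\beta_B}\ge0 .
\label{crit}
\end{equation}

Write $\beta=\beta_B$ and $m=[J_B]$. The hypothesis gives $F''\ge F$. As $w_B$
is even, replacing $F(x)$ by $(F(x)+F(-x))/2$ preserves both this inequality
and the value of $[Q]$. We may therefore take $F$ to be even. The function
\begin{equation}
g(x)=e^{-x}\bigl(F(x)+F'(x)\bigr)
\end{equation}
is nondecreasing, because $g'=e^{-x}(F''-F)$. Now eqs.~(\ref{w}) and (\ref{F})
give
\begin{align}
\frac{d[Q]}{d\beta}
&=\int\bigl(JF'(\beta J)-mF(\beta J)\bigr)\,w_B(J)\,dJ\nonumber\\
&=\int(J-m)\bigl(F(\beta J)+F'(\beta J)\bigr)\,w_B(J)\,dJ\nonumber\\
&=\bigl[(J_B-m)\bigl(g(\beta J_B)-g(\beta m)\bigr)\bigr]\ \ge\ 0 .
\label{main}
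\end{align}
In the second line we have added $JF(\beta J)-mF'(\beta J)$, which is odd and
integrates to zero. The third line uses $w_B=e^{-\beta J}P_B$ and
$[J_B-m]=0$. The product in the last average is nonnegative, since $g$ is
nondecreasing and $\beta\ge0$. This proves the claim.

\section{The proof for the pressure}
\label{sec:first}

For $\Phi=Z\log Z$ we have $\Phi'=Z'(\log Z+1)$. By eq.~(\ref{ZZ}),
\begin{equation}
\Phi''=Z(\log Z+1)+\frac{(Z')^2}{Z}
=\Phi+Z\bigl(1+\langle S_B\rangle^2\bigr)\ge\Phi .
\label{D1}
\end{equation}
The criterion (\ref{crit}) yields ineq.~(\ref{G1}).

\section{The proof for the correlation functions}
\label{sec:second}

For $\Phi=Z_C^2/Z$, put $u=Z_C/Z=\langle S_C\rangle$. Then
$\Phi'=2uZ_C'-u^2Z'$. By eq.~(\ref{ZZ}) and $Z_C'-uZ'=Zu'$,
\begin{equation}
\Phi''=2uZ_C-u^2Z+2u'(Z_C'-uZ')=\Phi+2Z(u')^2\ge\Phi .
\label{D2}
\end{equation}
The criterion (\ref{crit}) yields ineq.~(\ref{G2}), and the proof of the
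theorem is complete.

\section{Summary and discussion}
\label{sec:summary}

Both Griffiths inequalities on the Nishimori line follow from the criterion
(\ref{crit}), for all distributions satisfying the conditions (\ref{cond}).
The gauge transformation is used once, in eq.~(\ref{gauge}). The part of the
proof that is specific to each inequality is a single line,
eq.~(\ref{D1}) or eq.~(\ref{D2}). The known applications, namely the
thermodynamic limits of the pressure density and of the correlation functions
and the ordering of multicritical points, are deduced from the inequalities as
in Refs.~\citen{MNC} and \citen{K08}.

The argument also accounts for the form of the Gaussian result. For Gaussian
bonds, integration by parts evaluates the last line of eq.~(\ref{main}) as
$\beta_B\sigma_B^2\int(F''-F)(\beta_BJ)\,w_B(J)\,dJ$. We insert
eqs.~(\ref{D1}) and (\ref{D2}), note that
$u'=\langle S_BS_C\rangle-\langle S_B\rangle\langle S_C\rangle$, and read
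eq.~(\ref{gauge}) from right to left. The result is
\begin{align}
\frac{d}{d\beta_B}[\log Z]
&=\beta_B\sigma_B^2\,\bigl[1+\langle S_B\rangle^2\bigr],\\
\frac{d}{d\beta_B}[\langle S_C\rangle]
&=2\beta_B\sigma_B^2\,
\bigl[(\langle S_BS_C\rangle-\langle S_B\rangle\langle S_C\rangle)^2\bigr].
\end{align}
Since $[\langle S_B\rangle^2]=[\langle S_B\rangle]$, these are the formulas of
Morita, Nishimori and Contucci.\cite{MNC} Their two nonnegative expressions are
therefore the values of $(\Phi''-\Phi)/Z$, which do not involve the bond
distribution at all.

Several ingredients have earlier sources. The gauge average is due to
Nishimori. The last step of eq.~(\ref{main}) is the usual proof of Chebyshev's
covariance inequality, of which Kitatani uses a version for functions of
$|J_B|$.\cite{K08} The criterion itself has a counterpart in statistics. The
inequality $F''\ge F$ means that $F(x)=e^{-x}\varphi(e^{2x})$ with $\varphi$
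convex, and the integral in eq.~(\ref{F}) is then the $\varphi$-divergence
between $P_B(J)$ and $P_B(-J)$. The growth of such divergences in families with
a monotone likelihood ratio goes back to Ali and Silvey.\cite{AS} What is
offered here is the reduction of both Griffiths inequalities to $\Phi''\ge\Phi$
and the direct calculation (\ref{main}).

A related route is provided by coding theory. On the Nishimori line the Gibbs
measure is a Bayesian posterior,\cite{Iba} and optimal inference can only
deteriorate when a channel is degraded by further noise.\cite{RU,MMRU} (The
Gaussian inequalities have themselves been applied to codes.\cite{Mac}) To
obtain ineq.~(\ref{G2}) in that way, one must first show that the channels
defined by the conditions (\ref{cond}) are ordered by degradation. This is
immediate for Gaussian and $\pm J$ bonds, but in general it requires a coupling
construction or a comparison theorem. The pressure calls for a further
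argument, because it is the sum of the conditional entropy, which decreases,
and an energy term, which increases. The present proof needs none of these
steps.

\appendix
\section{Differentiation under the integral sign}

Let $Z^{(0)}$ be the value of $Z$ at $x=0$, and put
$L=\sum_{A\ne B}\beta_A|J_A|$. Then $Z\le e^{|x|}Z^{(0)}$ and
$|\log Z|\le N\log2+|x|+L$. By the formulas of \S\ref{sec:first} and
\S\ref{sec:second}, each of $|\Phi|$, $|\Phi'|$ and $|\Phi''|$ is at most a
constant times $Z^{(0)}(1+L)(1+|x|)e^{|x|}$. Since the $w_A$ are even,
\begin{equation}
\int Z^{(0)}(1+L)\prod_{A\ne B}w_A\,dJ_A=2^N(1+[L])<\infty .
\end{equation}
Hence $F$ may be differentiated twice under the integral sign, and $F$, $F'$
and $F''$ are $O\bigl((1+|x|)e^{|x|}\bigr)$.

Next, let $\beta_1$ be any allowed value of $\beta=\beta_B$, and let $\bar w$
be the weight $w_B$ at $\beta_1$. By eq.~(\ref{w}), changing $\beta$ multiplies
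$w_B$ by a factor independent of $J$. Normalization fixes this factor:
\begin{equation}
w_B(J)=\bar w(J)\Big/\int e^{\beta y}\,\bar w(y)\,dy .
\end{equation}
The function $(1+|J|)e^{\beta_1|J|}\bar w(J)$ is integrable, because $\bar w$
is even and the distribution at $\beta_1$ has a finite mean. Up to a constant,
it dominates the integrand of eq.~(\ref{F}) for all $\beta\le\beta_1$. It also
dominates every integrand in eq.~(\ref{main}), locally uniformly for
$\beta<\beta_1$. Thus $[Q]$ is continuous on the whole range of $\beta_B$, and
eq.~(\ref{main}) is valid in its interior. Monotonicity extends to the end
points by continuity, and any one-sided derivative there is nonnegative.

\end{document}
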